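# Reachability Thresholds of Parametric Timed Broadcast Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric timed broadcast protocols with one clock per process and one timing parameter, which ranges over $[0,1]$ and occurs only as an upper bound. The valuations for which some network reaches a target state form an interval, so synthesis amounts to finding one number, the *threshold*. We ask which irrationals of $(0,1)$ are thresholds. In the reconfigurable semantics, a number with bounded partial quotients is a threshold if and only if it can be compared with a fraction $a/b$ in deterministic space $O(b)$. Every non-Liouville irrational that can be approximated in polynomial space, such as $\pi-3$, is also a threshold. In the clique semantics, so is every non-Liouville irrational for which the comparison is primitive recursive. In both semantics, it is undecidable whether the threshold equals $(\sqrt5-1)/2$.

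**Keywords:** parameterized systems, parameter synthesis, continued fractions

## 1 Introduction

A designer who leaves a timeout unspecified usually wants to know all of its safe values. Deciding whether such a value exists is a first step, and computing the whole set, or *exact synthesis*, is the goal.

For parametric timed automata (PTA) [AHV93], the first step is already undecidable. It becomes decidable for L/U-PTA [HRSV02], where each parameter bounds clocks from one side only.

André, Delahaye, Fournier and Lime [ADFL19] introduced parametric timed broadcast protocols (PTBP), in which the number of processes is unknown too. They considered the *reconfigurable* semantics, where a message reaches an arbitrary set of processes, and the *clique* semantics, where it reaches all of them. In both, they proved existence and universality of a valuation reaching a target decidable for 1-clock L/U-PTBP with a closed bounded domain. They left open whether exact synthesis is possible for these decidable subclasses.

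**Contributions.** We give a negative answer for the synthesis of timing valuations, already with one clock and one upper-bound parameter in $[0,1]$. The valuations for which some network size reaches the target then form an interval with right end $1$. We call its left end the *threshold*, and prove the following about irrationals of $(0,1)$.

- In the reconfigurable semantics, every non-Liouville number whose continued fraction is computable within a certain space bound is a threshold (Theorem 1). This covers the algebraic irrationals, $e-2$ and $\pi-3$. For bounded partial quotients the space bound is also necessary (Corollary 1).
- In the clique semantics, every non-Liouville number whose comparison with fractions is primitive recursive is a threshold (Theorem 3).
- In both semantics, it is undecidable whether the set to be synthesized is the one defined by $\lambda^2+\lambda>1$ (Theorem 4).
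- Cliques have strictly more thresholds than reconfigurable networks. Some reconfigurable threshold is out of reach of every PTA, whatever its number of clocks (Theorem 5).

To have an irrational threshold, a fixed protocol must compute with unbounded precision. Yet a reconfigurable network has no leader, cannot detect the absence of a message, and cannot measure an upper-bound parameter. We store data in the time intervals during which messages can be sent. Addressing a short interval requires a large counter, which is itself stored in longer intervals. The protocol builds this hierarchy one level at a time.

**Related work.** Synthesis is computable for PTA with only upper-bound, or only lower-bound, *integer* parameters [BL09]. It is intractable for L/U-PTA [JLR15], by an argument that equates lower-bound with upper-bound parameters and so does not apply to one parameter. See [ALR22] for an overview. Networks with integer parameters and location guards are studied in [AJL26], with a focus on emptiness. We know of no earlier characterization of thresholds for timed networks.

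Miller [Mil00] obtained counters from an irrational clock constant, which in his setting may bound clocks from both sides. The accumulation of a small timing excess goes back to Puri [Pur00]. Round-by-round simulation of Boolean circuits in leaderless timed networks appears in [AACMT18], and our set programs resemble equations over sets of numbers [JO08]. Our upper bound adapts the analyses of [AACMT18, AJKS24], and the clique construction uses Schnoebelen's technique for reset counters [Sch10]. Self-building hierarchies [Gác01] and computational characterizations of real invariants [HM10] are known from cellular automata and tilings.

**Outline.** Section 2 fixes the definitions. Sections 3 and 4 treat the two semantics, Section 5 draws the consequences for synthesis, and Section 6 concludes. Two proofs that adapt known techniques are in the appendix.

## 2 Definitions

### 2.1 Notations

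Let $\theta=[0;a_1,a_2,\dots]$ be an irrational of $(0,1)$, with partial quotients $a_k$ and convergents $p_k/q_k$. Put $\delta_k=q_k\theta-p_k$. We use the following classical facts [Khi64]. The numbers $\delta_k,\delta_{k+1}$ have opposite signs and form a basis of the group $\mathbb Z+\theta\mathbb Z$. Moreover,
$$\frac1{2q_{k+1}}<|\delta_k|<\frac1{q_{k+1}},\qquad q_{k+1}|\delta_k|+q_k|\delta_{k+1}|=1. \tag{1}$$
In particular, a fraction with denominator less than $q_k$ compares with $\theta$ as it does with $p_k/q_k$.

The number $\theta$ is *non-Liouville* if there is an integer $\tau\ge2$ such that $q_{k+1}\le q_k^\tau$ whenever $q_k\ge2$. This is equivalent to having a finite irrationality exponent. The *cut* of $\theta$ is the problem of deciding $a/b<\theta$, given integers $0\le a\le b$ with $b\geq 1$. Space bounds such as $O(b)$ refer to the value of $b$, not its length.

### 2.2 Protocols and networks

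We use the model of [ADFL19] with one clock $x$ and one parameter $\lambda\in[0,1]$. A PTBP has finitely many states, including $\mathit{init}$ and $\mathit{goal}$. Each edge carries a guard, an action, and possibly the reset $x:=0$. A guard is a conjunction of comparisons of $x$ with non-negative rationals or with $\lambda$. An action is internal ($\epsilon$), a broadcast ($!!m$) or a reception ($??m$). In a *U-PTBP*, $\lambda$ occurs only in constraints $x\le\lambda$ and $x<\lambda$.

A network starts with any finite number of processes in $\mathit{init}$, with clocks at $0$. In a transition, time elapses and one process takes an enabled internal or broadcast edge. For a broadcast of $m$, each *receiver* that has an enabled edge $??m$ takes one such edge. The receivers are an arbitrary set of other processes in the reconfigurable semantics, and all other processes in the clique semantics.

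**Problems considered.** Let $\mathrm{Sol}(\mathcal P)$ be the set of rational valuations in $[0,1]$ for which some execution of some network running $\mathcal P$ puts a process in $\mathit{goal}$. The semantics also makes sense for real valuations. In a U-PTBP, an execution remains valid when $\lambda$ increases.

**Definition 1.** An irrational $\theta\in(0,1)$ is a *threshold* for a semantics if, in that semantics, some U-PTBP $\mathcal P$ has $\mathrm{Sol}(\mathcal P)=(\theta,1]\cap\mathbb Q$.

## 3 Reconfigurable semantics

**Theorem 1.** *Let $\theta\in(0,1)$ be a non-Liouville irrational such that*

> (S) *some deterministic Turing machine computes $a_{k+1}$ from $(p_k,q_k)$ in space $O(q_k)$.*

*Then $\theta$ is a threshold in both semantics. The protocol can be computed from $\tau$, the machine and the constant in its space bound.*

The next theorem, proved in Appendix A, shows that hypotheses of both kinds are needed.

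**Theorem 2.** *If $\theta$ is a reconfigurable threshold, then:*

1. *its cut is decidable in deterministic space $O(b)$;*
2. *there is a constant $c$ such that $a/b-\theta\ge 2^{-2^{cb}}$ whenever $\theta<a/b\le1$.*

**Corollary 1.** *An irrational of $(0,1)$ with bounded partial quotients is a reconfigurable threshold if and only if its cut is decidable in deterministic space $O(b)$.*

*Proof.* Necessity is Theorem 2. Conversely, such a number is non-Liouville. Its quotients $a_1,\dots,a_{k+1}$ are found by comparing it with the fractions $(jp_i+p_{i-1})/(jq_i+q_{i-1})$ for $i\le k$ and $1\le j\le a_{i+1}+1$. These denominators are $O(q_k)$, so (S) holds. ∎

**Example 1.** Suppose that $\theta$ is non-Liouville and can be approximated within $2^{-n}$ in space polynomial in $n$. Then $O(\log q_k)$ digits determine $a_{k+1}$, so (S) holds. Hence all algebraic irrationals of $(0,1)$ are thresholds. So are $e-2$ and $\pi-3$, which are non-Liouville by Euler's expansion and by [Mah53].

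In contrast, let $t_1=1$ and $t_{j+1}=2^{2^{2^{t_j}}}$. The number $1-\sum_j2^{-t_j}$ can be approximated in polynomial time. It violates item 2 of Theorem 2, so it is not a reconfigurable threshold.

The rest of this section proves Theorem 1.

### 3.1 Set programs

A *set program* has finitely many labelled instructions and finitely many registers, which hold subsets of $\mathbb R$. The register $O$ always holds $\{0\}$. The others, including a register $\mathit{Err}$, start empty. There are two kinds of instructions.

- An *assignment* is $X\gets Y\cup Z$, $X\gets Y\cap Z$ or $X\gets Y+J$, followed by a jump. Here $Y+J=\{y+j:y\in Y,\ j\in J\}$, and $J$ is $[0,\lambda]$, $[-\lambda,0]$, or a closed subinterval of $[-2,2]$ with rational ends.
- The instruction $\mathrm{branch}(Y_0,Y_1)$ has two successor labels. It jumps to the one of index $\beta$ if $Y_\beta\ne\emptyset$.

A program is *proper for $\theta$* if, with $\lambda=\theta$, it runs forever, exactly one side of each executed branch is non-empty, all registers stay within $[-4,4]$, and $\mathit{Err}$ stays empty.

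For $v>\theta$, the *replay at $v$* executes that same sequence of instructions with $\lambda=v$, intersecting every result with $[-4,4]$. At each step, its registers contain those of the run at $\theta$.

**Lemma 1.** *Suppose that a program is proper for $\theta$ and that, for every $v\in(\theta,1]$, the replay at $v$ makes $\mathit{Err}$ non-empty at some step. Then $\theta$ is a threshold in both semantics.*

*Proof.* Step $t\ge1$ of the program takes place around time $20t$. Formally, there is a message $\langle\ell,X\rangle$ for every label and register. Its broadcast at time $20t+y$ is *due* if step $t$ has label $\ell$ and $y\in X$ just before that step.

The protocol consists of paths from $\mathit{init}$ through fresh states. For an assignment to $X$ at $\ell$ with successor $\ell'$, we use the following paths.

| Right-hand side | Path |
|---|---|
| $Y+[a,b]$ | $(??\langle\ell,Y\rangle,\ x:=0)\ (20+a\le x\le20+b,\ !!\langle\ell',X\rangle)$ |
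| $Y+[0,\lambda]$ | $(??\langle\ell,Y\rangle,\ x:=0)\ (x\le\lambda,\ \epsilon,\ x:=0)\ (x=20,\ !!\langle\ell',X\rangle)$ |
| $Y+[-\lambda,0]$ | $(\epsilon,\ x:=0)\ (x\le\lambda,\ ??\langle\ell,Y\rangle)\ (x=20,\ !!\langle\ell',X\rangle)$ |
| $Y\cap Z$ | $(??\langle\ell,Y\rangle,\ x:=0)\ (x=0,\ ??\langle\ell,Z\rangle)\ (x=20,\ !!\langle\ell',X\rangle)$ |

Unchanged registers are copied by the first path with $a=b=0$. A union uses two such copies.

For a branch at $\ell$ with successors $\ell_0,\ell_1$, each $\beta\in\{0,1\}$ and each register $X$, we use
$$(??\langle\ell,Y_\beta\rangle,\ x:=0)\ (x=10,\ !!\mathit{ok}_{\ell,\beta}),$$
$$(??\langle\ell,X\rangle,\ x:=0)\ (??\mathit{ok}_{\ell,\beta})\ (x=20,\ !!\langle\ell_\beta,X\rangle). \tag{2}$$
A broadcast of $\mathit{ok}_{\ell,\beta}$ at time $20t+10+y$ is due if step $t$ is this branch, takes side $\beta$, and has $y\in Y_\beta$.

Finally, one edge from $\mathit{init}$ broadcasts $\langle\ell,O\rangle$ at $x=20$, where $\ell$ is the first label. Receiving any $\langle\ell,\mathit{Err}\rangle$ leads from $\mathit{init}$ to $\mathit{goal}$.

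For $\lambda=\theta$, every broadcast is due, by induction along the execution. This is immediate for assignments, since the windows $20t+[-4,4]$ are disjoint. A process that starts (2) in window $t$ and completes it must hear $\mathit{ok}$ during $20t+[-4,24]$, hence from step $t$. So $\mathit{goal}$ is unreachable at $\theta$, and therefore below $\theta$.

For $\lambda=v>\theta$, define due broadcasts using the replay. Each one, except the first, can be made by a fresh process from at most two due broadcasts that occur at least two time units earlier. Unfolding a due broadcast of $\mathit{Err}$ thus gives a finite tree. Use one process per node and deliver each message only to its parent. The two simultaneous inputs of an intersection are sent in the required order. One more process receives the root's message and reaches $\mathit{goal}$.

For the clique semantics, add an unguarded loop $??m$ without reset for every state and message. Any receiver can then ignore any message. ∎

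**Remark 1.** The same construction works with a lower-bound parameter $\lambda'=1-\lambda$. Replace the second and third paths of the table by
$$(\epsilon,\ x:=0)\ (\lambda'\le x\le1,\ ??\langle\ell,Y\rangle)\ (x=21,\ !!\langle\ell',X\rangle),$$
$$(??\langle\ell,Y\rangle,\ x:=0)\ (\lambda'\le x\le1,\ \epsilon,\ x:=0)\ (x=19,\ !!\langle\ell',X\rangle).$$
The solution set becomes $[0,1-\theta)\cap\mathbb Q$.

From now on, programs run with $\lambda=\theta$ unless we speak of a replay.

### 3.2 Cells

A *ruler* is a finite sequence of disjoint non-empty closed subintervals of $[0,1]$, called *cells* and listed from left to right. A set of cells is stored as its union. A *track* assigns a bit to every cell, and is stored as a partition $(T_0,T_1)$ of the cells. Every ruler has a track $(G_0,G_1)$ giving the parity of each cell's position. Let $G=G_0\cup G_1$.

If $X$ holds one cell, then $\mathrm{branch}(X\cap T_0,X\cap T_1)$ reads its bit. If its parity is $\beta$, the cells to its right are
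$$\mathrm{After}(X)=G\cap\big(((X+[0,1])\cap G_{1-\beta})+[0,1]\big).$$
The cells to its left, $\mathrm{Before}(X)$, are obtained with $[-1,0]$.

We therefore have the complements in $G$ of both $X$ and $\mathrm{Before}(X)$. To write a bit on either set, add the set to one half of the track and intersect the other half with its complement.

Cells are drawn as follows. Let $p/q$ be a convergent and $0<a<q$. Take $k\in\{1,\dots,q-1\}$ with $kp\equiv a\pmod q$, and put $\beta_j=\lfloor jp/q\rfloor-\lfloor(j-1)p/q\rfloor$. The routine $\mathrm{Prefix}_q(a)$ sets $X\gets\{0\}$ and then executes, for $j=1,\dots,k$,
$$X\gets(X+[0,\lambda]-\beta_j)\cap[0,1];\qquad \mathit{Err}\gets X\cap\{1\}.$$
The routine $\mathrm{Suffix}_q(a)$ is the image of $\mathrm{Prefix}_q(q-a)$ under the reflection $y\mapsto1-y$, without the assignments to $\mathit{Err}$. For $2\le a\le q-2$, let $\mathrm{Cell}_q(a)$ be the intersection of the results of $\mathrm{Suffix}_q(a-1)$ and $\mathrm{Prefix}_q(a+1)$.

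**Lemma 2.** *$\mathrm{Cell}_q(a)$ is a non-empty closed interval inside $\big(\frac{a-2}q,\frac{a+2}q\big)$, and drawing it leaves $\mathit{Err}$ empty. In the replay at $v$, a call to $\mathrm{Prefix}$ with $k(v-\theta)\ge1$ makes $\mathit{Err}$ non-empty.*

*Proof.* For $0<j<q$, the number $y_j=j\theta-\lfloor jp/q\rfloor$ is at distance less than $1/q$ from $(jp\bmod q)/q$, by (1). Hence $0<y_j<1$, and $X=[0,y_j]$ after iteration $j$. So $\mathrm{Prefix}_q(a)$ returns $[0,y]$ with $|y-a/q|<1/q$. Reflection gives the first claim.

In the replay, as long as $\mathit{Err}$ has stayed empty, $X=[0,y_j+j(v-\theta)]$ with right end below $1$. This cannot hold at $j=k$. ∎

These routines need $O(\log q)$ bits of working memory to produce the $\beta_j$. We now build that memory.

### 3.3 Counters

A counter has one real pointer $r$ and a hierarchy of *levels*. Each level sweeps its own cells repeatedly with the pointer. A sweep returns the pointer almost, but not exactly, to its starting place. By accumulating these discrepancies, level $i$ carries out one pointer move for level $i+1$.

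**Geometry.** Put
$$W_i=2^{-2^i},\qquad u_i=W_{i+1}=W_i^2,\qquad n_i=\frac1{64W_i},\qquad m_{i,c}=1-W_i+32c\,u_i .$$
Level $i$ has cells $C_{i,c}\subseteq(m_{i,c}-24u_i,\ m_{i,c}-8u_i)$ for $1\le c\le n_i$. Since $m_{i,n_i}=1-W_i/2$, the following holds when all levels have large enough indices.

> (P) If $|r-m_{i,c}|\le8u_i$, then $1-W_i<r<1-W_{i+1}$. Moreover $[0,r]$ contains all cells up to $C_{i,c}$ and misses all later cells.

**Moves.** The *height* of an element $h\theta-p$ of $\mathbb Z+\theta\mathbb Z$ is $h$. Let $\kappa=13\tau^4$ and $H_i=2^{\kappa^i}$, so that $H_i\ge1/W_i$.

Level $i$ has six moves $\mu$, each with a displacement $d_i(\mu)\in\mathbb Z+\theta\mathbb Z$.

- $d_i(\mathsf{enter})$ is the element of least height above $H_i$ that is within $W_i^3$ of $m_{i,1}-1$.
- $d_i(\mathsf{right})$ is defined likewise, with target $32u_i$.
- Let $q_k$ be the first denominator above $H_i^{6\tau}$. Let $\gamma_{i,0}>0>\gamma_{i,1}$ be $\delta_k,\delta_{k+1}$ in the appropriate order. For $\beta\in\{0,1\}$, put
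$$d_i(\mathsf{back}_\beta)=\gamma_{i,\beta}-(n_i-1)\,d_i(\mathsf{right}),\qquad d_i(\mathsf{exit}_\beta)=d_i(\mathsf{back}_\beta)-d_i(\mathsf{enter}).$$

**Lemma 3.** *For all large $i$ and every move $\mu$:*

1. *$d_i(\mu)$ has height in $(H_i,H_{i+1}]$, $|d_i(\mu)|\le W_i$, and $|\gamma_{i,0}|,|\gamma_{i,1}|\le u_i$;*
2. *$d_{i+1}(\mu)=A\gamma_{i,0}+B\gamma_{i,1}$ for integers $A,B\ge1$ with $A+B\le H_{i+2}<2^{n_i}$.*

*Proof.* Write $H=H_i$. Some convergent has denominator $q\in(H^4,H^{4\tau}]$. Modulo $1$, any $q$ consecutive multiples of $\theta$ approximate all points of a translate of $\frac1q\mathbb Z$ within $1/q$. So every real is within $2/q<W_i^3$ of an element of height in $(H,H+q]$. Thus $\mathsf{enter}$ and $\mathsf{right}$ have height at most $H^{5\tau}$.

We also have
$$n_iH^{5\tau}+H\le H^{6\tau}<q_k<q_{k+1}<q_{k+2}\le H^{6\tau^4}.$$
This gives the height bounds for the other four moves and, by (1), the bounds on $\gamma_{i,\beta}$. The displacement of $\mathsf{enter}$ lies in $(-W_i,0)$. Those of $\mathsf{right}$, $\mathsf{back}_\beta$ and $\mathsf{exit}_\beta$ are $0$, $-W_i/2$ and $W_i/2$ up to $O(u_i)$. This proves item 1.

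Let $d=d_{i+1}(\mu)$ have height $h$, and let $h_\beta$ be the height of $\gamma_{i,\beta}$. Write $d=A\gamma_{i,0}+B\gamma_{i,1}$ with integers $A,B$, so that $h=Ah_0+Bh_1$. By (1),
$$A=h|\gamma_{i,1}|+h_1d,\qquad B=h\gamma_{i,0}-h_0d.$$
Since $h>H^{\kappa}\ge2q_{k+2}^2$, the first terms exceed $q_{k+2}$. The second terms have absolute value at most $q_{k+1}$. Hence $A,B\ge1$ and $A+B\le h\le H_{i+2}$. Finally, $\kappa^{i+2}<n_i$ for large $i$. ∎

Fix $i_0$ such that (P) and Lemma 3 hold from $i_0$ on. For each $i\ge i_0$ and each $\mu$, take $A,B$ from item 2 and put
$$L=A+B,\qquad g=\frac{\lceil BH_{i+2}/L\rceil}{H_{i+2}}.$$
Then $B/L\le g<(B+1)/L\le1$. Both $L$ and $g$ have at most $n_i$ binary digits, and
$$\lfloor Lg\rfloor=B,\qquad \big|\lfloor sg\rfloor-sB/L\big|<1\quad(0\le s\le L). \tag{3}$$

**The recursion.** The *base move* $\mathrm{Move}_{i_0}(\mu)$ adds $d_{i_0}(\mu)$ to $r$. For $i\ge i_0$, a call $\mathrm{Move}_{i+1}(\mu)$ is a *job of level $i$*. With the corresponding $L$ and $g$, it runs as follows. A visit does not change $r$.

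```
Move_i(enter)
for s = 1, ..., L:
    β := floor(s·g) − floor((s−1)·g)
    for c = 1, ..., n_i:
        visit(i, c)
        if c < n_i:       Move_i(right)
        else if s < L:    Move_i(back_β)
        else:             Move_i(exit_β)
```

For $I>i_0$, the *tour of depth $I$* starts with $r=1$, executes $\mathrm{Move}_I(\mathsf{enter})$, and ends with $\mathrm{visit}(I,1)$. Base moves and visits alternate in a tour. Let $K_I\ge2$ be its number of base moves.

**Lemma 4.** *At every visit $(i,c)$ of the tour, $|r-m_{i,c}|\le5u_i$. Moreover $K_I\ge H_I/H_{i_0+1}$.*

*Proof.* By induction on $i$, $\mathrm{Move}_i(\mu)$ adds exactly $d_i(\mu)$ to $r$. Indeed, in a job of level $i$ the initial $\mathsf{enter}$ is cancelled by the final $\mathsf{exit}_\beta$, and each sweep contributes $\gamma_{i,\beta}$. By (3), the total is $A\gamma_{i,0}+B\gamma_{i,1}$. Heights add up, which gives the bound on $K_I$.

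We prove the first claim by downward induction on $i$. It holds for $i=I$ by the choice of $d_I(\mathsf{enter})$.

A job of level $i<I$ starts either at the beginning of the tour or directly after a visit to a higher level. By (P), it starts at some $r_0\in[1-u_i,1]$. At visit $(i,c)$ after $s$ complete sweeps,
$$r=r_0+\big[d_i(\mathsf{enter})+(c-1)d_i(\mathsf{right})\big]+\big[(s-\lfloor sg\rfloor)\gamma_{i,0}+\lfloor sg\rfloor\gamma_{i,1}\big].$$
The first bracket is within $n_iW_i^3\le u_i$ of $m_{i,c}-1$. By (3), the second is within $2u_i$ of $\frac sL d_{i+1}(\mu)$, whose absolute value is at most $u_i$. The errors total at most $5u_i$. ∎

**Implementation.** A *template of depth $I$* is a ruler with the cells $C_{i,c}$ for $i_0\le i\le I$, together with a fixed number of read-only tracks. They mark the first cell of each level, the last cell of each level, and the cells of level $I$. On each level $i<I$, they also hold the digits of its six pairs $(L,g)$, least significant first.

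**Lemma 5.** *One finite piece of set program, independent of $I$, implements a counter modulo $K_I$ from a template of depth $I$. It supports a reset, and an increment that reports overflow. All its branches have exactly one non-empty side.*

*Proof.* An increment performs the next base move and the next visit of the tour. The pointer is stored as $R=[0,r]$.

A base move $d=h\theta-p$ is hard-wired. It consists of the assignments
$$R\gets\big(R+[0,\lambda]-(\lfloor j\theta\rfloor-\lfloor(j-1)\theta\rfloor)\big)\cap[0,2]\qquad(j=1,\dots,h),$$
which add the fractional part of $h\theta$ to $r$. If $d<0$, they are followed by $R\gets(R-1)\cap[0,2]$.

Each level keeps $s$ and the fractional part of $sg$ on two writable tracks. During a sweep, a finite automaton increments $s$, compares it with $L$, and adds $g$ to the fractional part. The outgoing carry of this addition is $\beta$. In the first sweep of a job, both stored numbers are read as $0$.

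Provided it knows its job, the automaton thus outputs at each visit the next move $\nu$ of the pseudocode. Its state is stored in the first cell of the level. Between jobs, that state records whether the last job was an exit.

Further tracks hold a move name in each cell, called its *mail*. A level that starts a job takes it to be $\mathsf{enter}$ if it has had no job yet or if its last job was an exit. Otherwise it reads the job from its mail. Likewise, the next base move is $\mathsf{enter}$ initially and after a base exit, and is otherwise the last output $\nu$.

Two more registers $U,V$ hold sets of cells. A reset sets $R=[0,1]$, puts all cells in $U$ and $V$, and initializes all automaton states. An increment does the following.

1. Perform the next base move.
2. Let $X=U\cap R$. If $X$ belongs to level $I$, report overflow, reset and return. Otherwise, let $Y$ be the set of first cells in $V\cap R$.
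3. Make one step of the automaton, with its state in $Y$ and its current cell in $X$. Let $\nu$ be the output.
4. If $\nu=\mathsf{right}$, remove $X$ from $U$. If $\nu=\mathsf{back}_\beta$, add $V\cap R$ to $U$. If $\nu=\mathsf{exit}_\beta$, intersect $U$ and $V$ with $\mathrm{After}(X)$.
5. Add $\mathrm{Before}(Y)$ to $U$ and $V$, and write $\nu$ in the mail of all these cells.

We show by induction along the tour that this follows the pseudocode. The invariant, at step 2 of visit $(i,c)$, is:

> Among the cells of levels at most $i$, $U$ holds exactly $C_{i,c},\dots,C_{i,n_i}$, and $V$ holds exactly the cells of level $i$.

With Lemma 4 and (P), the invariant gives $X=C_{i,c}$ and $Y=C_{i,1}$. When $c=n_i$, it also shows that $V\cap R$ is the whole of level $i$. In particular, a visit never changes a higher level.

To establish the invariant, consider first a level $j<i$. The call $\mathrm{Move}_i$ that has just returned ends with a job of level $j$. The last visit to level $j$ in that job removed the level from $U$ and $V$, and only lower levels have been visited since.

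Consider now level $i$. If this is the first visit of a job, or if $i=I$, then the level was put in $U$ and $V$ by the reset or by step 5 of the latest higher visit. Otherwise, step 4 of the preceding visit to level $i$ left the required sets. In both cases only lower levels have been visited since.

It remains to check that jobs are identified correctly. Level $I-1$ has the single job $\mathsf{enter}$. The jobs of a level $i<I-1$ come in blocks $\mathsf{enter},\dots,\mathsf{exit}_\beta$, one block for each job of level $i+1$. So a job is $\mathsf{enter}$ exactly when it is the first or follows an exit. Any other job is output by a visit to level $i+1$, which writes it in the mail of level $i$. Only levels below $i$ are visited before that mail is read. The argument for base moves is the same. ∎

### 3.4 Proof of Theorem 1

**Working memory.** Take several copies of the counter of Lemma 5, each with its own registers. Overflow reports provide a zero test. A decrement consists of $K_I-1$ increments, counted on an auxiliary copy.

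For fixed $c$, a fixed number of such counters simulates a given Turing machine in space $c\log K_I$. To do so, compress the tape to $\lfloor\log_2K_I\rfloor$ squares over a larger alphabet, and store each binary track on each side of the head as a number. Head moves become doublings and halvings [Min67]. The alphabet and this encoding do not depend on $I$.

**The main loop.** The program first draws a template of depth $i_0+1$ by a hard-wired sequence of instructions. Then, for $I=i_0+1,i_0+2,\dots$, it does the following.

1. Using counters of depth $I$ as working memory, it draws a template of depth $I+1$ in separate registers.
2. It loads this template into a second bank of counters, copies the working memory to that bank, and exchanges the roles of the two banks.

For step 1, take the first convergent with $q>1/u_{I+1}$ and set
$$C_{i,c}=\mathrm{Cell}_q\big(\lfloor q(m_{i,c}-16u_i)\rfloor\big).$$
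By Lemma 2, this cell is within $3/q<3u_i$ of $m_{i,c}-16u_i$, as required. Once drawn, it is added to the correct half of each track.

The convergents, the displacements and the pairs $(L,g)$ are found by arithmetic and exhaustive search on numbers of $O(\log H_{I+2})$ bits. By Lemma 4,
$$\log H_{I+2}=\kappa^2\log H_I=O(\log K_I),$$
so one fixed number of counters suffices for all $I$. The only information needed about $\theta$ is its comparison with fractions of that bit length. It remains to decide $a/b<\theta$ with $O(\log b)$ bits of working memory.

**Comparisons.** We compute successive convergents until the denominator exceeds $b$, and compare $a/b$ with the last one. Its denominator is $O(b^\tau)$, so all of them fit in working memory. The convergents up to the first denominator $q\ge4$ are hard-wired.

Given a convergent $p/q$, draw a separate ruler with cells $\mathrm{Cell}_q(4j-2)$ for $1\le j\le\lfloor q/4\rfloor$. These cells are disjoint by Lemma 2, and drawing them requires knowing only $p$ and $q$.

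With a fixed number of tracks, this ruler holds the $O(q)$ tape squares of the machine in (S). We simulate that machine, keeping its head position $j$ in working memory and redrawing cell $j$ for each access. Its output gives the next convergent.

**Conclusion of the proof.** Every branch reads a track at a single cell, all registers stay within $[-4,4]$, and $\mathit{Err}$ stays empty. So the program is proper for $\theta$.

The $n_{I+1}$ cells of level $I+1$ are drawn with one convergent and distinct residues $a$. They therefore call $\mathrm{Prefix}$ with distinct lengths $k$, one of which is at least $n_{I+1}$. These lengths are unbounded, so by Lemma 2 every replay at $v>\theta$ makes $\mathit{Err}$ non-empty. Lemma 1 now applies.

The index $i_0$, the number of counters and all hard-wired data are computable from the data in the statement. ∎

## 4 Clique

A clique can elect a leader and count processes, but it cannot test a count for zero. We use the exact counters of Section 3 to detect wrong guesses about zero.

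**Theorem 3.** *Every non-Liouville irrational of $(0,1)$ with a primitive recursive cut is a threshold in the clique semantics.*

A *reset machine* is a non-deterministic finite automaton with counters. A counter can be incremented, decremented when positive, or reset to $0$. There is no zero test. The following form of the construction of [Sch10] is proved in Appendix B.

**Lemma 6.** *For every primitive recursive $f:\mathbb N\to\{0,1\}$, there is a reset machine with a counter $w$ and final states $0$ and $1$ such that, starting with $w=n\ge1$ and all other counters at $0$:*

1. *some run ends in state $f(n)$ with $w=n$;*
2. *every run that ends in a final state with $w\ge n$ ends in state $f(n)$.*

*Proof of Theorem 3.* We keep the main loop of Section 3.4, which does not use (S), and replace the comparisons. Encode $a/b$ by $n=b^2+a$, and let $f(n)=1$ exactly when $a/b<\theta$.

**The leader.** Add a new initial state with an edge $(x=0,\ !!\mathit{lead})$. Its sender becomes the leader. Every other process receives this message, and chooses either a state $\mathit{pool}$ or the state $\mathit{init}$ of Lemma 1. Only the states of Lemma 1 have loops for ignoring messages.

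The leader runs the machine of Lemma 6. As in [ADFL19, Theorem 5], a counter is the number of processes in a dedicated state. To move one process out of a state, the leader sends all its occupants to a waiting state. One of them broadcasts a confirmation and moves on. This message sends the others back and releases the leader. Increments and decrements move one process from and to $\mathit{pool}$, and a reset is a single broadcast. None of these edges has a guard.

**Requests.** We add five kinds of instructions to set programs, each asking the leader to act.

- $\mathsf{clear}$: reset all counters.
- $\mathsf{add}$: increment $w$.
- $\mathsf{run}$: run the reset machine to a final state, and remember that state.
- $\mathsf{take}$: decrement $w$.
- $\mathsf{answer}$: report the remembered state.

For a request at label $\ell$, the idle leader receives $\langle\ell,O\rangle$, resets its clock and performs the operation. At $x=10$ it broadcasts $\mathit{ok}_{\ell,\beta}$ and becomes idle again. Here $\beta$ is the remembered state for $\mathsf{answer}$, and $0$ otherwise. The registers pass to the next label through the paths (2), and hence only upon this acknowledgement.

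A comparison is the sequence
$$\mathsf{clear},\ \mathsf{add}^n,\ \mathsf{run},\ \mathsf{take}^n,\ \mathsf{answer},$$
which needs $O(\log b)$ bits of working memory. Define the run of the program, its replays and the due broadcasts by letting each such sequence return $f(n)$.

**Correctness.** Let $\lambda=\theta$. We extend the induction of Lemma 1, which shows that all broadcasts of messages $\langle\ell,X\rangle$ and $\mathit{ok}_{\ell,\beta}$ are due. The only new point is the value of an answer.

A register message of step $t+1$ requires one of step $t$. If step $t$ is a request, it also requires its acknowledgement. So when the leader receives $\mathsf{answer}$, it has served all earlier requests. It has served each only once, since $\langle\ell,O\rangle$ is due only at multiples of $20$ and serving takes ten time units.

The reset machine therefore started with $w=n$ and ended with $w\ge n$. By Lemma 6 the answer is $f(n)$. Hence $\mathit{goal}$ is unreachable at $\theta$ and below.

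For $v>\theta$, unfold a due broadcast of $\mathit{Err}$ as in Lemma 1. Add one broadcast of $\langle\ell,O\rangle$, also unfolded, for each earlier request. The leader serves these finitely many requests using item 1 of Lemma 6, with a large enough pool and in zero time. Each acknowledgement is received by all processes that need it. Thus $\mathit{goal}$ is reached. ∎

## 5 Exact synthesis

For a fixed rational valuation, 1-clock reachability is decidable in both semantics (Appendix A and [ADRST16]). A threshold can therefore be approximated to any precision by bisection. It cannot be identified exactly.

**Theorem 4.** *In either semantics, it is undecidable whether a 1-clock U-PTBP with one parameter in $[0,1]$ satisfies*
$$\mathrm{Sol}(\mathcal P)=\{\lambda\in\mathbb Q\cap[0,1]:\lambda^2+\lambda>1\}.$$
*This holds even under the promise that its threshold is a quadratic irrational.*

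*Proof.* Given a two-counter machine $M$, let $a_k=2$ if $M$ halts at step $k$ exactly, and $a_k=1$ otherwise. The number $\theta_M=[0;a_1,a_2,\dots]$ is quadratic. It equals $(\sqrt5-1)/2$ exactly when $M$ does not halt.

It is non-Liouville with $\tau=3$. Simulating $k+1$ steps of $M$ gives (S) with an explicit constant. Theorem 1 thus computes from $M$ a protocol with threshold $\theta_M$. Distinct thresholds give distinct sets of rationals, and halting is undecidable [Min67]. ∎

Hence no algorithm can always describe $\mathrm{Sol}(\mathcal P)$ in a formalism where equality with this one set is decidable. This rules out first-order formulas over the reals, even on the instances above, for which such a formula always exists.

Both the unbounded network size and the topology contribute to the expressive power.

**Theorem 5.**

1. *There is a reconfigurable threshold $\theta$ such that $(\theta,1]\cap\mathbb Q$ is not the set of valuations reaching a location in any PTA with one parameter in $[0,1]$, whatever its number of clocks.*
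2. *Some clique threshold is not a reconfigurable threshold.*

*Proof.* We use partial quotients in $\{1,2\}$, so that $2^{(k-1)/2}\le q_k\le3^k$. As in Corollary 1, $a_k$ can be recovered from the cut at denominators $O(3^k)$.

By the space hierarchy theorem, some sequence $(a_k)$ is computable in space $O(2^{k/2})$ but not in space polynomial in $k$. It satisfies (S), so it defines a reconfigurable threshold. For a fixed PTA, reachability at the valuation $a/b$ is decidable in space polynomial in $\log b$ [AD94]. A PTA with this solution set would thus give $a_k$ in space polynomial in $k$. This proves item 1.

Likewise, some sequence $(a_k)$ is primitive recursive but not computable in space $2^{O(k)}$. The number it defines is a clique threshold by Theorem 3, and is not a reconfigurable threshold by Theorem 2. ∎

## 6 Conclusion

The decidability results of [ADFL19] do not extend to exact synthesis of the timing valuations, even with one clock, one upper-bound parameter and closed bounds. Table 1 summarizes our results.

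| | Reconfigurable | Clique |
|---|---|---|
| Sufficient for being a threshold | non-Liouville and (S) (Th. 1) | non-Liouville and primitive recursive cut (Th. 3) |
| Necessary | cut in space $O(b)$, and a gap condition (Th. 2) | decidable cut [ADRST16] |
| Bounded partial quotients | exactly those with cut in space $O(b)$ (Cor. 1) | strictly more (Th. 5) |
| Equality with $(\sqrt5-1)/2$ | undecidable (Th. 4) | undecidable (Th. 4) |

*Table 1. Irrational thresholds in $(0,1)$ of 1-clock U-PTBP with one parameter.*

Two gaps remain. In the reconfigurable semantics, we have no exact characterization when the partial quotients are unbounded. In the clique semantics, the limit lies somewhere between primitive recursive and decidable cuts, already for bounded partial quotients. It would also be useful to find syntactic conditions that force thresholds to be rational.

## Appendix A. Proof of Theorem 2

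We use the slots of [AJKS24] and keep track of space. Fix the protocol and a valuation $a/b$. Let $D$ be a common denominator of the protocol's constants, and rescale time by $Db$. All constants become integers, bounded by some $M=O(b)$.

A *slot* is a set $\{n\}$ or $(n,n+1)$ with $n\in\mathbb N$. Consider a process with clock value $y$ at global time $t$. Its *class* records its state and the slot of $t$. It also records either that $y>M$, or the slot of $y$ and the order between the fractional parts of $y$ and $t$. These are the regions of [AD94] for $x$ and a clock that is never reset. There are $O(b)$ classes for each slot of $t$.

Starting from the initial class, derive classes by three rules:

1. take a time successor;
2. take an enabled internal or broadcast edge;
3. take an enabled edge $??m$, provided some derived class in the same slot of global time enables an edge $!!m$.

By induction along an execution, every class that occurs in it is derived. Conversely, we claim that the $j$-th class derived is realized after an execution with fewer than $2^j$ transitions, followed by a delay.

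For rules 1 and 2 this is the usual property of regions. For rule 3, let the witnesses of the receiver and the sender end at times $t$ and $t'$ of the same slot. Choose an increasing bijection $\varphi$ of $\mathbb R$ with
$$\varphi(0)=0,\qquad\varphi(s+1)=\varphi(s)+1,\qquad\varphi(t')=t.$$
Applying $\varphi$ to the time stamps of the sender's witness preserves every comparison of a time difference with an integer, and so every guard. Run the two witnesses on disjoint sets of processes, then perform the broadcast. This takes at most $2(2^{j-1}-1)+1$ transitions, which proves the claim.

Forgetting the integer part of $t$, the set of classes derived in a slot is a function of the set derived in the preceding slot. This function is computable in space $O(b)$ by saturation. The sequence of sets repeats within $2^{O(b)}$ slots, which can be counted in space $O(b)$. This proves item 1. It also shows that, if $\mathit{goal}$ is reachable, it is reachable with $E\le2^{2^{O(b)}}$ transitions.

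Now let $\theta<a/b\le1$. Then $\mathit{goal}$ is reachable at some smaller valuation. So it is reachable when each parametric constraint is replaced by $x<a/b$, and the bound on $E$ applies to this protocol too.

Using a bijection $\varphi$ that fixes $0$ and commutes with adding $1$, move all time stamps of such an execution to multiples of $1/(E+1)$ in rescaled time. Each strict guard then holds with margin at least $1/(E+1)$. The execution is therefore valid in the original protocol for
$$\lambda=\frac ab-\frac1{2Db(E+1)}.$$
This value exceeds $\theta$, which proves item 2. ∎

## Appendix B. Proof of Lemma 6

Let $F_0(z)=z+1$ and $F_{j+1}(z)=F_j^{z+1}(z)$, where exponents denote iteration. Since $f$ is primitive recursive, there are an index $k$ and a deterministic counter machine with zero tests that behaves as follows. Started with $y_1=n\ge1$ and its other counters $y_j$ at $0$, it computes $f(n)$, restores its initial counter values, and keeps $\sum_jy_j\le F_k(n)$ throughout.

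Add counters $z,c_0,\dots,c_k$ and put
$$\Phi=F_k^{c_k}\circ\dots\circ F_0^{c_0}(z)+\sum_jy_j.$$
This quantity is strictly increasing in each counter. It is preserved by the following rules, in both directions:
$$(c_0+1;\ z)\leftrightarrow(c_0;\ z+1),$$
$$(c_j+1,0,0,\dots,0;\ z)\leftrightarrow(c_j,z+1,0,\dots,0;\ z)\qquad(1\le j\le k).$$
The second rule lists the values of $c_j,c_{j-1},\dots,c_0$ and $z$.

A reset machine executes the first rule exactly. It executes the second as follows, using an auxiliary counter that is reset at the end. Each transfer is a loop that may stop at any time.

- *Forwards.* Decrement $c_j$ and reset $c_0,\dots,c_{j-1}$. Transfer units from $z$ to the auxiliary counter, and reset $z$. Transfer units from the auxiliary counter to both $z$ and $c_{j-1}$. Increment $c_{j-1}$.
- *Backwards.* Decrement $c_{j-1}$. Transfer units to the auxiliary counter, each taken from both $z$ and $c_{j-1}$. Reset $z,c_0,\dots,c_{j-1}$. Transfer units back to $z$, and increment $c_j$.

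In each case, the effect is to lower some counters, possibly none, and then apply the rule exactly. So $\Phi$ does not increase.

The reset machine has five stages.

1. Transfer some number $n'\le n$ of units from $w$ to both $z$ and $y_1$. Reset $w$ and increment $c_k$.
2. Apply rules forwards any number of times, then reset all $c_j$.
3. Run the counter machine, balancing each change of a $y_j$ by the opposite change of $z$. Guess the outcome of each test. Implement "zero" by a reset, and "non-zero" by a decrement followed by an increment.
4. Apply rules backwards any number of times.
5. Decrement $c_k$. Transfer units to $w$, each taken from both $z$ and $y_1$. Stop in the state given by the result of stage 3.

Without losses, stage 2 can reach $z=F_k(n)$ with all $c_j=0$, and this budget suffices for stage 3. Stage 4 can then reverse stage 2. This proves item 1.

For item 2, we have $\Phi=F_k(n')+n'$ after stage 1, and stages 2 to 4 do not increase $\Phi$. If the run ends with $w\ge n$, then before stage 5 we had $c_k\ge1$, $z\ge n$ and $y_1\ge n$. Thus $\Phi\ge F_k(n)+n$ at that point.

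It follows that $n'=n$ and that $\Phi$ never decreased. In particular, every reset in stage 3 was applied to an empty counter. The simulation was therefore exact, and its result is $f(n)$. ∎
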